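# Every Hereditary Property of Low-Degree Polynomials on the Sphere is Testable

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study which properties of real polynomials of bounded degree can be tested in $L^2$ distance with a number of queries that does not depend on the number of variables. We show that on the sphere, every property which is closed under restriction to subspaces can be tested in this way with one-sided error, for inputs with bounded fourth moment. The reason is that restricting to a random subspace of constant dimension approximately preserves the distance to the property. This covers non-negative, sum of squares, convex and bounded rank forms at once. We then consider non-homogeneous polynomials of bounded norm under the Gaussian distribution. We characterize the rotation-invariant properties which have constant-query tolerant testers, and we show that convexity is not testable in this setting. Our proofs use compactness and give no explicit bounds on the number of queries.

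## 1 Introduction

Property testing asks whether a few evaluations can tell an object which has a property from one which is far from having it. In two settings, there are general theorems which say when this is possible. For dense graphs, Alon and Shapira [3] showed that every hereditary property is testable, and the testable properties have been characterized [2, 12, 19]. There is a parallel theory for functions over finite fields [8, 23, 24].

Real polynomials have many natural properties. A polynomial may be non-negative, a sum of squares, convex, or a function of a few linear forms. Some of these, such as convexity of quartics, are NP-hard to decide [1]. Hamming distance is uninformative here, since distinct polynomials differ almost everywhere, so Potechin and Yang [22] proposed testing polynomials in Gaussian $L^2$ distance. They showed that a one-sided tester for sums of squares of degree $2d$ needs $n^{\Omega(d)}$ random samples. Among other things, they asked what changes when the tester chooses its queries. They also asked whether a polynomial which is far from the non-negative polynomials of its degree must be negative with constant probability.

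In this paper, we consider the general question of which properties can be tested in this distance with a constant number of queries. Dimension-free testers over the reals are known for individual properties, in various models. Examples are halfspaces [20], smooth functions of few linear forms [9], low degree [4] and sparsity [6]. We know of no earlier general theorem.

Our methods are related to several lines of work. Kane [18], De and Servedio [10], and Herry, Malicet and Poly [15] decompose a polynomial as a function of a few nearly Gaussian polynomials. Theorem 4.4 is a spherical version of their results, with an ultraproduct proof modeled on Erman, Sam and Snowden [11]. The resulting limits resemble Kallenberg's rotatable arrays [16]. Ghazi, Kamath and Raghavendra [13] showed that random restrictions preserve correlations between polynomials. Using limit objects to prove testability follows Lovász and Szegedy [19].

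### 1.1 Results and Outline

We write $\|f\|$ and $\|f\|_4$ for the $L^2$ and $L^4$ norms under the uniform probability measure on $S^{n-1}$. A *$k$-frame* is an $n\times k$ matrix $U$ with orthonormal columns. Thus $f\circ U$ is the restriction of $f$ to a $k$-dimensional subspace, viewed as a function on $S^{k-1}$. Random frames are uniformly distributed.

**Definition 1.1.** A *property* $\mathcal P$ consists of a set $\mathcal P_n$ of square-integrable Borel functions on $S^{n-1}$ for each $n$.

1. We define $\operatorname{dist}(f,\mathcal P)=\min\{1,\inf_{g\in\mathcal P_n}\|f-g\|\}$.
2. $\mathcal P$ is *hereditary* if $g\circ U\in\mathcal P_k$ for all $k\le n$, all $g\in\mathcal P_n$ and all $k$-frames $U$.
3. $\mathcal P$ has *low degree* if one of the following holds.
   - (A) For some $d$, all members are polynomials of degree at most $d$.
   - (B) All members take values in $[-1,1]$, and for every $\delta>0$ there is a $D$ such that for $n\ge D$, every member of $\mathcal P_n$ is within $\delta$ of a polynomial of degree at most $D$.

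The main theorem says that the distance to any such property can be read off from a subspace of constant dimension.

**Theorem 1.2.** Let $\mathcal P$ be a hereditary property of low degree. For all $\epsilon,R>0$ there is a $k_0$ such that for all $n\ge k\ge k_0$ and all $f:S^{n-1}\to\mathbb R$ with $\|f\|_4\le R$, a random $k$-frame $U$ satisfies
$$E\,\big|\operatorname{dist}(f\circ U,\mathcal P)-\operatorname{dist}(f,\mathcal P)\big|\le\epsilon .$$

**Corollary 1.3.** For such $\mathcal P,\epsilon,R$ there is an $m$ such that the following hold for all sufficiently large $n$ and all inputs with $\|f\|_4\le R$.

1. $\operatorname{dist}(f,\mathcal P)$ can be estimated within $\epsilon$, with probability $2/3$, using $m$ non-adaptive queries.
2. In case (A), there is a tester with $m$ non-adaptive queries which always accepts members of $\mathcal P$, and rejects with probability $2/3$ if $\operatorname{dist}(f,\mathcal P)\ge\epsilon$.

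The input need not be a polynomial. If it has bounded degree, a bound on $\|f\|$ suffices.

On forms of a given degree, the spherical norm is a multiple of the Gaussian norm. Thus Corollary 1.3 applies in the distance of [22] to every property of forms which is closed under linear substitutions. Examples are being non-negative, a sum of squares, convex, a sum of $r$ powers of linear forms, or a function of $r$ linear forms. Case (B) includes polynomial threshold functions of any fixed degree and closed convex cones (Remark 3.3).

For non-homogeneous polynomials under the Gaussian norm $\|\cdot\|_\gamma$, heredity is no longer enough. To state the exact condition, we need one more definition.

**Definition 1.4.** Let $q=(q_1,\dots,q_r)$ be harmonic forms in $n$ variables. The *type* of $q$ is its list of degrees $w_1,\dots,w_r\ge1$.

1. $q$ is *$\eta$-regular* if $n\ge1/\eta$ and, on the sphere, $|\langle q_i,q_j\rangle-\delta_{ij}|\le\eta$ and $|Eq_i^4-3|\le\eta$ for all $i,j$.
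2. An *outer polynomial* is a polynomial $F(u,z_1,\dots,z_r)$ of degree at most $d$, where $u$ has weight $2$ and $z_i$ has weight $w_i$. We set
$$F[q](x)=F\Big(\frac{|x|^2-n}{\sqrt{2n}},\ q(x/\sqrt n)\Big).$$

In the next two theorems, inputs are polynomials of degree at most $d$ on $\mathbb R^n$, and dist is defined using $\|\cdot\|_\gamma$. Algorithms may depend on $n$, receive exact answers, and must succeed with probability $2/3$.

**Theorem 1.5.** For a rotation-invariant property $\mathcal P$ of polynomials of degree at most $d$, the following are equivalent.

1. For all $\epsilon,R>0$ there are $\delta>0$ and $m$ such that, for all $n$ and $\|f\|_\gamma\le R$, $m$ adaptive queries distinguish $\operatorname{dist}(f,\mathcal P)\le\delta$ from $\operatorname{dist}(f,\mathcal P)\ge\epsilon$.
2. For all $\epsilon,R>0$ there is an $m$ such that, for all $n$ and $\|f\|_\gamma\le R$, $m$ non-adaptive queries estimate $\operatorname{dist}(f,\mathcal P)$ within $\epsilon$.
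3. For every type, outer polynomial $F$ and $\epsilon>0$, there is an $\eta>0$ such that $|\operatorname{dist}(F[q],\mathcal P)-\operatorname{dist}(F[q'],\mathcal P)|\le\epsilon$ for all $\eta$-regular $q,q'$ of this type in the same number of variables.

Finally, we apply these results to the questions of [22].

**Theorem 1.6.** Fix $d$ and $\epsilon>0$, and consider inputs with $\|f\|_\gamma\le1$.

1. Non-negativity and being a sum of squares have one-sided non-adaptive testers whose query complexity is independent of $n$.
2. There is a $c(d,\epsilon)>0$ such that if $f$ is $\epsilon$-far from the non-negative polynomials of degree at most $d$, then $\Pr[f(x)<0]\ge c(d,\epsilon)$.
3. For $d\ge2$ and $\epsilon=1/15$, convexity has no tester with query complexity independent of $n$, even with adaptivity and two-sided error.

Section 2 collects conventions and standard facts. Section 3 describes the tester and gives a converse to Corollary 1.3. In Section 4 we show that every polynomial is close to a function of a regular tuple, and that random restrictions of regular tuples are nearly Gaussian. Section 5 contains the key step, which is that a hereditary property cannot distinguish one regular tuple from another. Sections 6 and 7 prove Theorems 1.5 and 1.6.

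## 2 Preliminaries

We use the following conventions.

1. Degrees and types are constants. Limits are taken along sequences with $n\to\infty$, and we suppress the index of the sequence. A sequence of functions is *bounded* if its $L^2$ norms are bounded.
2. $z=(z_1,z_2,\dots)$ denotes independent standard Gaussians, and $\Rightarrow$ denotes convergence in distribution.
3. $H_{n,w}$ is the space of harmonic forms of degree $w$. The polynomials of degree at most $j$ on the sphere form the orthogonal sum $P_{n,j}=H_{n,0}\oplus\dots\oplus H_{n,j}$, and $\Pi_j$ is the projection onto it.

For a form $h$ of degree $w$, let $\hat h(x)=h(x/\sqrt n)$. Polar coordinates give
$$E_\gamma\hat h=E_\gamma(|x|/\sqrt n)^w\cdot E_{S^{n-1}}h=(1+o(1))E_{S^{n-1}}h. \tag{1}$$
By hypercontractivity [7], $\|f\|_p\le C_{p,j}\|f\|$ for all $f\in P_{n,j}$. For a random frame $U$ and a fixed unit vector $t$, the point $Ut$ is uniform, so
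$$E\|f\circ U\|^2=\|f\|^2,\qquad E\|f\circ U\|_4^4=\|f\|_4^4. \tag{2}$$

Let $x,y$ be a uniformly random pair of unit vectors with $\langle x,y\rangle=\theta\in(0,1)$, and let $h_w$ be the harmonic components of $h$. The Funk–Hecke and Laplace formulas [5, Chapter 2] give
$$E\,h(x)h(y)=\sum_w c_{n,w}\|h_w\|^2,\qquad c_{n,w}=E\big(\theta+i\sqrt{1-\theta^2}\,\xi\big)^w, \tag{3}$$
where $\xi$ is a coordinate of a uniform point of $S^{n-2}$. The number being raised to the power $w$ has modulus at most $1$ and tends to $\theta$ in probability. Hence $c_{n,w}=\theta^w+o(1)$ uniformly in $w$.

**Lemma 2.1.** For each $j$ there is a function $\kappa_j(k)\to0$ such that, for $n\ge k$ and a random $k$-frame $U$,
$$E\|\Pi_j(h\circ U)\|^2\le\kappa_j(k)\|h\|^2\quad\text{whenever }\Pi_jh=0.$$
In particular, for any $\phi$, the mean of $\phi\circ U$ over $S^{k-1}$ has expectation $E\phi$ and variance at most $\kappa_0(k)\|\phi\|^2$.

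*Proof.* Fix $\theta$. We compute $Eh(x)h(y)$ in two ways: directly, and by choosing the pair inside the range of $U$. By (2) and (3), as $k\to\infty$,
$$\theta^jE\|\Pi_j(h\circ U)\|^2\le(\theta^{j+1}+o(1))\|h\|^2.$$
Divide by $\theta^j$ and let $\theta\to0$ slowly. For the last statement, take $j=0$ and $h=\phi-E\phi$. ∎

**Definition 2.2.** A *Kostlan form* of degree $w\ge1$ is $K(t)=\sum g_{i_1\dots i_w}t_{i_1}\cdots t_{i_w}$, where the $g_{i_1\dots i_w}$ are independent standard Gaussians. A *Kostlan tuple* consists of independent Kostlan forms of a given type.

A Kostlan form is a non-degenerate Gaussian vector in the space of forms of degree $w$, with covariance $EK(t)K(t')=\langle t,t'\rangle^w$. Its restriction to any fixed frame is again a Kostlan form.

We also need the fourth moment theorems of Nualart–Peccati and Peccati–Tudor [21, Theorems 5.2.7 and 6.2.3].

**Theorem 2.3.** Let $Y$ be a sequence in the $w$th Wiener chaos with symmetric coefficient tensors $T$ and $EY^2\to1$. The following are equivalent.

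1. $Y\Rightarrow\mathcal N(0,1)$.
2. $EY^4\to3$.
3. For each $0<i<w$, the $n^i\times n^{w-i}$ flattening $M$ of $T$ has operator norm tending to $0$.

If finitely many such sequences, of any orders, satisfy these conditions and their covariance matrix converges, then they converge jointly to a centered Gaussian vector.

The third condition is usually stated as $\|MM^T\|_F\to0$. This is equivalent because $\|M\|_{op}^2\le\|MM^T\|_F\le\|M\|_{op}\|M\|_F$.

## 3 Algorithm for testing hereditary properties

In this section, we describe the tester and deduce Corollary 1.3 from Theorem 1.2. We first observe that the distance to $\mathcal P$ is essentially determined by the low degree part of the input and the norm of the rest.

**Lemma 3.1.** Suppose that every member of $\mathcal P_n$ is within $\delta$ of $P_{n,D}$. Then $\operatorname{dist}(f,\mathcal P)$ is within $2\delta$ of
$$\operatorname{dist}_D(f)=\min\Big\{1,\big(\|f-\Pi_Df\|^2+\operatorname{dist}(\Pi_Df,\mathcal P)^2\big)^{1/2}\Big\}.$$

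*Proof.* For $g\in\mathcal P_n$, the norm $\|f-g\|$ is within $\delta$ of
$$\|f-\Pi_Dg\|=\big(\|f-\Pi_Df\|^2+\|\Pi_Df-\Pi_Dg\|^2\big)^{1/2}.$$
Replacing $\Pi_Dg$ by $g$ on the right changes it by at most $\delta$. Now take the infimum over $g$. ∎

Choose $D$ for $\delta=\epsilon/10$, taking $D=d$ in case (A). Choose $k\ge D$ from Theorem 1.2 with accuracy $\epsilon/100$. The algorithm is as follows.

1. Draw a random $k$-frame $U$ and independent uniform points $t_1,\dots,t_m\in S^{k-1}$. Query $f(Ut_1),\dots,f(Ut_m)$.
2. Compute a least squares fit $g\in P_{k,D}$ to the answers, and its root mean square residual $e$.
3. To estimate the distance, output $\min\{1,(e^2+\operatorname{dist}(g,\mathcal P)^2)^{1/2}\}$.
4. To test in case (A), accept if and only if some member of $\mathcal P_k$ matches all the answers.

*Proof of Corollary 1.3.* Let $\phi=f\circ U$. By Markov's inequality, with probability at least $0.89$ we have $|\operatorname{dist}(\phi,\mathcal P)-\operatorname{dist}(f,\mathcal P)|\le\epsilon/10$ and $\|\phi\|_4\le4R$.

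Fix such a $U$. For $b,b'$ in an orthonormal basis of $P_{k,D}$, the empirical means of $bb'$, $b\phi$ and $\phi^2$ have variance $O_{k,D,R}(1/m)$. So for large $m$, with probability $0.99$ the fit is unique, $g$ is within $\epsilon/10$ of $\Pi_D\phi$, and $e$ is within $\epsilon/10$ of $\|\phi-\Pi_D\phi\|$. By Lemma 3.1, the estimate then has error at most $\epsilon/2$.

By heredity, step 4 always accepts members of $\mathcal P$. If it accepts and the fit is unique, then the estimate is $0$. Hence it rejects $\epsilon$-far inputs with probability at least $2/3$. ∎

As for graphs [3], heredity is essentially necessary. An *oblivious* tester fixes $k$ and a set $A\subseteq P_{k,d}$. For every $n\ge k$, it accepts $f\in P_{n,d}$ exactly when $f\circ U\in A$. It is *one-sided* if it accepts members of the property for every $U$.

**Proposition 3.2.** A property $\mathcal P$ satisfying (A) has oblivious one-sided testers for all $\epsilon,R$ if and only if there is a hereditary $\mathcal Q\supseteq\mathcal P$ satisfying (A), with the same $d$, such that for every $R$,
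$$\sup\{\operatorname{dist}(g,\mathcal P):g\in\mathcal Q_n,\ \|g\|\le R\}\to0\quad\text{as }n\to\infty.$$

*Proof.* Suppose $\mathcal Q$ exists. For large $n$, a bounded input which is $\epsilon$-far from $\mathcal P$ is $\epsilon/2$-far from $\mathcal Q$. By Theorem 1.2, we can take $k$ large and let $A$ be the closure of $\mathcal Q_k$.

Conversely, let $\mathcal Q$ consist of all restrictions of members of $\mathcal P$. The tester for $\epsilon,R$ always accepts each $g\in\mathcal Q_n$ with $n\ge k$. So if $\|g\|\le R$, then $\operatorname{dist}(g,\mathcal P)<\epsilon$. ∎

**Remark 3.3.** Suppose $g$ is $\{0,1\}$-valued and every great circle splits into at most $\ell$ arcs on whose interiors $g$ is constant. As in [17], the pair in (3) satisfies $\Pr[g(x)\ne g(y)]\le\ell\arccos(\theta)/2\pi$. If $\theta^D\le1/4$ and $n$ is large, (3) shows that this probability is at least $\|g-\Pi_Dg\|^2$. Thus such functions satisfy (B). This covers threshold functions of degree $d$ polynomials ($\ell=2d$) and closed convex cones ($\ell=2$).

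**Remark 3.4.** The constant $k_0$ must depend on $\mathcal P$. Every quadratic form in $r$ variables has rank at most $r$, so this property cannot be tested on subspaces of dimension $r$.

## 4 Regular tuples

A *regular sequence* is a sequence of $\eta$-regular tuples of a fixed type with $\eta\to0$. In this section, we analyze the restrictions of regular sequences and then show that they generate all polynomials.

### 4.1 Restrictions of regular tuples

For $q\in H_{n,w}$, let $\beta(q)$ be the maximum of $|E[qab]|$ over $0<i<w$ and unit vectors $a\in H_{n,i}$, $b\in H_{n,w-i}$. For $w=1$, set $\beta=0$. Note that $\beta$ is a seminorm.

**Lemma 4.1.** If $q\in H_{n,w}$ and $\|q\|\to1$, then $Eq^4\to3$ if and only if $\beta(q)\to0$.

*Proof.* Write $\hat q(x)=\langle T,x^{\otimes w}\rangle$ with $T$ symmetric. Since $q$ is harmonic, $T$ is traceless and $\hat q$ is the element of the $w$th chaos with coefficient tensor $T$. If $A,B$ are the tensors of $\hat a,\hat b$, then $E_\gamma[\hat q\hat a\hat b]=w!\langle T,A\otimes B\rangle$.

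The top singular vectors of a flattening of $T$ are contractions of $T$, so they are symmetric and traceless. By (1), $\beta(q)$ is therefore within constant factors of the largest operator norm of a flattening. Now apply Theorem 2.3 and (1). ∎

**Lemma 4.2.** Let $q$ be a regular sequence, fix $k$, and let $U$ be a random $k$-frame. Then $q\circ U\Rightarrow K$, where $K$ is a Kostlan tuple of the same type in $k$ variables. Moreover, for every continuous $\Phi$ of polynomial growth, $E_x\Phi(q(x))\to E\Phi(z)$.

*Proof.* Let $X$ be an $n\times k$ matrix of independent standard Gaussians. For a unit vector $t$, the variable $\hat q_i(Xt)$ lies in the $w_i$th chaos of $X$, and its fourth moment tends to $3$. For unit vectors $t,t'$,
$$E\,\hat q_i(Xt)\hat q_j(Xt')\to\delta_{ij}\langle t,t'\rangle^{w_i}.$$
A form in $k$ variables is determined linearly by its values at finitely many unit vectors. So Theorem 2.3 gives $q\circ(X/\sqrt n)\Rightarrow K$.

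The matrix $U=(X/\sqrt n)(X^TX/n)^{-1/2}$ is a random frame, and $X^TX/n\to I$ in probability. Hence $q\circ U\Rightarrow K$. The last statement follows by evaluating at one point and using hypercontractivity for uniform integrability. ∎

In particular, $\|F(q)\|\to\|F\|_\gamma$ for every polynomial $F$. Next we let the dimension of the subspace grow.

**Lemma 4.3.** Let $q$ be a regular sequence and let $U$ be a random $k$-frame, where $k\le n$ and $k\to\infty$. Let $p_i$ be the component of $q_i\circ U$ in $H_{k,w_i}$. There is an $\eta\to0$ such that, with probability $1-o(1)$, the tuple $p$ is $\eta$-regular and $\|q_i\circ U-p_i\|\le\eta$ for all $i$.

*Proof.* Lemma 2.1 with $j=w_i-1$ gives $E\|q_i\circ U-p_i\|^2\to0$. By hypercontractivity, this difference also tends to $0$ in $L^4$, in probability. By the last part of Lemma 2.1, the means of $q_iq_j$ and $q_i^4$ change by $o(1)$ in probability when we restrict to $U$. ∎

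On this event, $\|F(q\circ U)-F(p)\|\to0$ for every fixed polynomial $F$, again by hypercontractivity.

### 4.2 Decomposition into regular tuples

The *weighted degree* of a polynomial in $z_1,z_2,\dots$ is its degree when $z_i$ has weight $w_i=\deg q_i$.

**Theorem 4.4.** Let $q=(q_1,\dots,q_r)$ be a regular sequence, possibly with $r=0$. Let $g$ be a bounded sequence of functions on the same spheres with $\lim_{D\to\infty}\limsup\|g-\Pi_Dg\|=0$. Along a subsequence, there are further entries $q_{r+1},q_{r+2},\dots$ and polynomials $G_M(z_1,\dots,z_M)$ such that each $(q_1,\dots,q_M)$ is a regular sequence and
$$\lim_{M\to\infty}\limsup\|g-G_M(q_1,\dots,q_M)\|=0.$$
If $g\in P_{n,j}$, the $G_M$ can be taken to have weighted degree at most $j$. Finitely many sequences $g$ can be treated with the same entries.

*Proof.* Fix a non-principal ultrafilter on the index set of the sequence. Let $\mathcal A_j$ be the ultraproduct of the spaces $P_{n,j}$. This is the Hilbert space of bounded sequences, modulo those whose norm tends to $0$ along the ultrafilter. It is the orthogonal sum $\mathcal H_0\oplus\dots\oplus\mathcal H_j$ of the ultraproducts of the $H_{n,w}$. By hypercontractivity, multiplication $\mathcal A_i\times\mathcal A_j\to\mathcal A_{i+j}$ is well defined and continuous.

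For $w\ge1$, let $Z_w$ be the space of $h\in\mathcal H_w$ which are orthogonal to every product $ab$ with $a\in\mathcal H_i$, $b\in\mathcal H_{w-i}$ and $0<i<w$. Choosing maximizers in the definition of $\beta$, we see that $h\in Z_w$ exactly when $\beta(h)\to0$ along the ultrafilter.

Each $Z_w$ is infinite-dimensional. To see this, take a growing number of disjoint groups of $w$ coordinates and normalize the sum of their products. This form is harmonic and its flattenings have norm $o(1)$. Disjoint sets of coordinates give arbitrarily many orthogonal examples.

Give the elements of $Z_w$ weight $w$, and let $\mathcal B_j\subseteq\mathcal A_j$ be the closure of the polynomials of weighted degree at most $j$ in these elements. We claim that $\mathcal B_j=\mathcal A_j$. This is clear for $j=0$. For the inductive step, suppose $h\in\mathcal A_j$ is orthogonal to $\mathcal B_j$.

1. Since $\mathcal B_j\supseteq\mathcal B_{j-1}=\mathcal A_{j-1}$, we have $h\in\mathcal H_j$.
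2. By induction and continuity of multiplication, $\mathcal B_j$ contains all products from $\mathcal A_i\times\mathcal A_{j-i}$ with $0<i<j$. Hence $h\in Z_j$.
3. Since $Z_j\subseteq\mathcal B_j$, we get $h=0$.

Thus each $\Pi_Dg$ is a limit of polynomials of weighted degree at most $D$ in elements of the $Z_w$. Countably many elements are involved in total. By Lemma 4.1, $q_1,\dots,q_r$ are orthonormal elements of the $Z_w$. Starting with them, apply Gram–Schmidt within each $Z_w$, and pad the list to make it infinite. This gives the entries $q_i$ and the polynomials $G_M$, with limits taken along the ultrafilter.

Only countably many limits are involved, so they are all attained along one subsequence. There the tuples are regular by Lemma 4.1. ∎

Call a matrix $A$ *admissible* if its rows are orthonormal and each row involves only entries of one degree. Since $\beta$ is a seminorm, $Aq$ is a regular sequence whenever $q$ is.

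**Lemma 4.5.** The following hold along a subsequence.

1. A regular sequence, possibly empty, can be extended by finitely many entries of any prescribed degrees.
2. If $p,p'$ are regular sequences on the same spheres, there are a regular sequence $\tilde p$ and admissible matrices $A,A'$ with $\|p-A\tilde p\|\to0$ and $\|p'-A'\tilde p\|\to0$.

*Proof.* The first part holds because each $Z_w$ is infinite-dimensional. For the second, take an orthonormal basis of the span of the entries of $p$ and $p'$ in each $Z_w$. ∎

## 5 Analysis of hereditary properties

In this section, we prove Theorem 1.2. The idea is as follows. If a sequence in $\mathcal P$ is described by a function $G$ of a regular tuple, heredity forces $G$ of a Kostlan tuple to lie in the closure of $\mathcal P$ almost surely, in every dimension. This remains true after an absolutely continuous change of measure. We can therefore move the Kostlan tuple next to any other regular tuple.

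**Theorem 5.1.** Let $\mathcal P$ be a hereditary property of low degree. For every type and every polynomial $F(z_1,\dots,z_r)$, there is a number $\Delta(F)$ such that $\operatorname{dist}(F(q),\mathcal P)\to\Delta(F)$ for every regular sequence $q$ of this type.

*Proof.* Let $q,q'$ be regular sequences of this type, in possibly different dimensions, and suppose that $\operatorname{dist}(F(q),\mathcal P)\to\Delta$. It suffices to show that $\limsup\operatorname{dist}(F(q'),\mathcal P)\le\Delta$. We may assume that $\Delta<1$.

*Step 1: The limit function.* Choose $g\in\mathcal P$ with $\|F(q)-g\|\to\Delta$, and apply Theorem 4.4 to $q$ and $g$. By Lemma 4.2, the $G_M$ form a Cauchy sequence in Gaussian $L^2$. Let $G(z_1,z_2,\dots)$ be a Borel version of their limit. Then $\|F-G\|_\gamma=\Delta$. For $y\in\mathbb R^r$, define
$$\Psi(y)=E\big(F(y)-G(y,z_{r+1},z_{r+2},\dots)\big)^2,$$
so that $E\Psi(z_1,\dots,z_r)=\Delta^2$.

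In case (A), $G$ is almost everywhere a polynomial of degree at most $d$ in $z_1,\dots,z_r$ whose coefficients are $L^2$ functions of the other variables, since such functions form a closed subspace. In case (B), $g(x)\Rightarrow G(z)$, so $|G|\le1$ almost everywhere. In both cases, $\Psi$ is bounded almost everywhere by a polynomial.

*Step 2: Using heredity.* Fix any $k$, and let $K=(K_1,K_2,\dots)$ be independent Kostlan forms of degrees $w_1,w_2,\dots$ in $k$ variables. For each $t\in S^{k-1}$, the values $K_i(t)$ are independent standard Gaussians. So $G(K)$ is a random element of $L^2(S^{k-1})$, and
$$E\|G(K)-G_M(K)\|^2=\|G-G_M\|_\gamma^2.$$
For a random $k$-frame $U$, (2) gives
$$E\|g\circ U-G_M(q\circ U)\|^2=\|g-G_M(q)\|^2.$$
Lemma 4.2 gives $G_M(q\circ U)\Rightarrow G_M(K)$ for each $M$. Letting $M\to\infty$, we obtain $g\circ U\Rightarrow G(K)$ in $L^2(S^{k-1})$. By heredity, $g\circ U\in\mathcal P_k$. Therefore, for every $k$,
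$$G(K)\in\overline{\mathcal P_k}\quad\text{almost surely.} \tag{4}$$

*Step 3: Changing the measure.* Now let $k$ be the number of variables of a term of the sequence $q'$. Fix $\tau\in(0,1)$ and set
$$K'=\sqrt{1-\tau^2}\,q'+\tau(K_1,\dots,K_r).$$
Kostlan forms are non-degenerate Gaussian vectors, so the law of $K'$ is absolutely continuous with respect to that of $(K_1,\dots,K_r)$. Also, $K'$ is independent of $K_{r+1},K_{r+2},\dots$. By (4), the function $g'=G(K',K_{r+1},\dots)$ lies in $\overline{\mathcal P_k}$ almost surely.

Let $y$ be a standard Gaussian vector in $\mathbb R^r$, and define $\Psi_\tau(a)=E\Psi(\sqrt{1-\tau^2}\,a+\tau y)$. This function is continuous and has polynomial growth. Evaluating at a uniform $t\in S^{k-1}$ and using Lemma 4.2 for $q'$, we get
$$E\|F(K')-g'\|^2=E_t\Psi_\tau(q'(t))\to E\Psi_\tau(z)=\Delta^2.$$
In the same way,
$$E\|F(K')-F(q')\|^2\to E\big(F(\sqrt{1-\tau^2}\,z+\tau y)-F(z)\big)^2=O_F(\tau^2).$$
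Thus $\limsup\operatorname{dist}(F(q'),\mathcal P)\le\Delta+O_F(\tau)$. Letting $\tau\to0$ completes the proof. ∎

Since Theorem 5.1 holds for every regular sequence, the convergence is uniform over $\eta$-regular tuples as $\eta\to0$.

*Proof of Theorem 1.2.* We first treat inputs $f\in P_{n,D}$ with $\|f\|\le R$, for a fixed $D$. If the conclusion failed for these inputs, there would be a sequence of them with $n\ge k\to\infty$ and expected error greater than $\epsilon$.

By Theorem 4.4, along a subsequence there are a regular sequence $q$ and a polynomial $F$ with $\|f-F(q)\|\le\epsilon/3$. By (2), we also have $E\|f\circ U-F(q\circ U)\|\le\epsilon/3$. Theorem 5.1 gives $\operatorname{dist}(F(q),\mathcal P)\to\Delta(F)$. Together with Lemma 4.3, it also gives $\operatorname{dist}(F(q\circ U),\mathcal P)\to\Delta(F)$ in probability. Since dist is bounded and $1$-Lipschitz, the expected error is at most $2\epsilon/3+o(1)$. This is a contradiction.

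For general $f$, choose $D$ so that Lemma 3.1 applies with $\delta=\epsilon/5$ in all dimensions $n\ge D$. Let $h=f-\Pi_Df$. By hypercontractivity, $\|h\|_4\le C_DR$. Apply Lemma 2.1 to $h$ and to $h^2$. As $k\to\infty$, in probability and uniformly in $f$ and $n$,
$$\|\Pi_D(f\circ U)-(\Pi_Df)\circ U\|\to0,\qquad \|f\circ U-\Pi_D(f\circ U)\|-\|h\|\to0.$$
Applying the first part of the proof to $\Pi_Df$, we get $E|\operatorname{dist}_D(f\circ U)-\operatorname{dist}_D(f)|\to0$ uniformly. By Lemma 3.1, the expected error is at most $4\epsilon/5+o(1)$. ∎

## 6 Testable properties under the Gaussian distribution

In this section, we prove Theorem 1.5. Condition 2 clearly implies condition 1. Condition 3 is equivalent to saying that
$$\operatorname{dist}(F[q],\mathcal P)-\operatorname{dist}(F[q'],\mathcal P)\to0$$
for all outer polynomials $F$ and all regular sequences $q,q'$ of the same type in the same dimensions.

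### 6.1 Polar coordinates

Let $\rho=(|x|^2-n)/\sqrt{2n}$. Every polynomial of degree at most $d$ has a unique expansion
$$f=\sum_{2l+w\le d}\rho^l\hat f_{l,w},\qquad f_{l,w}\in H_{n,w}.$$
Define $f^\sharp(u,\omega)=\sum u^lf_{l,w}(\omega)$. We measure such functions in $L^2$, with $u$ standard Gaussian and $\omega$ uniform on the sphere.

**Lemma 6.1.** Let $f$ be a bounded sequence and let $q$ be a regular sequence.

1. The $f_{l,w}$ are bounded, and $\|f-F[q]\|_\gamma=\|f^\sharp-F(u,q)\|+o(1)$ for every outer polynomial $F$. In particular, $\|F[q]\|_\gamma\to\|F\|_\gamma$.
2. For every $\delta>0$, along a subsequence there are a regular extension $\bar q$ of $q$ and an outer polynomial $G$ with $\|f-G[\bar q]\|_\gamma\le\delta$.

*Proof.* Write $x=|x|\omega$. Then $\omega$ is independent of $\rho$, the moments of $\rho$ converge to those of $u$, and $|x|/\sqrt n\to1$ in every $L^p$. We have
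$$\|f\|_\gamma^2=\sum_{w,l,l'}E\big[\rho^{l+l'}(|x|^2/n)^w\big]\langle f_{l,w},f_{l',w}\rangle.$$
For each $w$, the matrix of coefficients converges to the positive definite matrix $(Eu^{l+l'})$. So the $f_{l,w}$ are bounded. Replacing $|x|/\sqrt n$ by $1$ in $f$ and in $F[q]$ therefore changes each by $o(1)$ in $L^2$, which gives part 1.

For part 2, apply Theorem 4.4 to the sequences $\sum_wf_{l,w}\in P_{n,d-2l}$ and use part 1. ∎

### 6.2 Condition 1 implies condition 3

The definition of $F[h]$ makes sense for any tuple $h$ of forms of the given type. We show that slightly perturbed regular tuples cannot be told apart. The simulation of adaptive testers is in the spirit of Goldreich and Trevisan [14].

**Lemma 6.2.** Let $q,q'$ be regular sequences of the same type and dimensions. Fix $F$, $m$ and $\tau\in(0,1]$. Let $O$ be a random orthogonal matrix and let $K$ be an independent Kostlan tuple. For any adaptive $m$-query algorithm, the probabilities of accepting $F[q\circ O+\tau K]$ and $F[q'\circ O+\tau K]$ differ by $o(1)$. Moreover, for large $n$,
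$$E\big\|F[q\circ O+\tau K]-F[q\circ O]\big\|_\gamma^2=O_F(\tau^2).$$

*Proof.* The law of $h=q\circ O+\tau K$ is rotation-invariant, so we may replace $h$ by $h\circ O'$ for an independent random orthogonal matrix $O'$. Orthonormalize the queries as they arrive to get $e_1,\dots,e_m$, padding if necessary.

Condition on $h$, the coins of the algorithm, and $O'e_1,\dots,O'e_{j-1}$. Then $e_j$ is determined, and $O'e_j$ is uniform among the unit vectors orthogonal to the previous ones. Hence $U=(O'e_1,\dots,O'e_m)$ is a random frame, independent of $h$ and the coins. Since $\rho$ depends only on $|x|$, the transcript is a function of the coins and $h\circ U$. This function is the same for $q$ and $q'$.

Now $h\circ U$ is distributed as $q\circ U$ plus $\tau$ times an independent Kostlan tuple in $m$ variables. By Lemma 4.2, $q\circ U$ and $q'\circ U$ have the same weak limit. Adding a fixed non-degenerate Gaussian vector turns weak convergence into convergence in total variation, by Scheffé's lemma. This proves the first statement.

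For the second, expand in $\tau$ and use that $\rho$, $\hat q_i$ and $\hat K_i$ have bounded moments. ∎

Suppose that condition 1 holds and condition 3 fails. Then there are $F,q,q'$ such that, along a subsequence,
$$\operatorname{dist}(F[q],\mathcal P)\to\Delta<\Delta'\leftarrow\operatorname{dist}(F[q'],\mathcal P).$$
Let $\epsilon=(\Delta'-\Delta)/3$ and $R=\|F\|_\gamma+3$. Take $\delta\le\epsilon$ and $m$ from condition 1.

Choose $g\in\mathcal P$ with $\|F[q]-g\|_\gamma\to\Delta$. By Lemma 6.1, there are an extension $\bar q$ of $q$ and an outer polynomial $G$ with $\|g-G[\bar q]\|_\gamma\le\delta/2$. It follows that $\|F-G\|_\gamma\le\Delta+\delta/2$. By Lemma 4.5, extend $q'$ to a regular sequence $\bar q'$ of the same type as $\bar q$. Then
$$\operatorname{dist}(G[\bar q],\mathcal P)\le\delta/2,\qquad \operatorname{dist}(G[\bar q'],\mathcal P)\ge3\epsilon-\delta/2-o(1).$$

Apply Lemma 6.2 to $G,\bar q,\bar q'$. Take $\tau$ so small that each perturbation has norm at most $\delta/2$ with probability at least $0.9$. On these events, both inputs have norm at most $R$. Since $\mathcal P$ is rotation-invariant, the tester accepts the first input with probability at least $0.6$ and the second with probability at most $0.1+1/3$. This contradicts Lemma 6.2.

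### 6.3 Condition 3 implies condition 2

Let $\mu_k(f)$ be the law of $f^\sharp\circ U$, where the random $k$-frame $U$ acts on the variable $\omega$. Let $W_1$ be the Wasserstein distance for the $L^2$ norm.

**Lemma 6.3.** Assume condition 3. For all $\epsilon,R>0$ there is a $k$ with the following property. If $f,f'$ have $n\ge k$ variables, have norm at most $R$, and satisfy $W_1(\mu_k(f),\mu_k(f'))\le1/k$, then $|\operatorname{dist}(f,\mathcal P)-\operatorname{dist}(f',\mathcal P)|\le\epsilon$.

*Proof.* Otherwise, there is a sequence of counterexamples with $k\to\infty$. Let $\delta=\epsilon/10$. By Lemma 6.1, along a subsequence we have $\|f-F[q]\|_\gamma\le\delta$ and $\|f'-F'[q']\|_\gamma\le\delta$, where $q,q'$ are regular.

Couple random frames $U,U'$ so that $E\|f^\sharp\circ U-f'^\sharp\circ U'\|\le1/k$. By (2), Lemma 6.1 and Markov's inequality,
$$\Pr\big[\|f^\sharp\circ U-F(u,q\circ U)\|>3\delta\big]\le1/9+o(1),$$
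and the same holds for $f'$. Using Lemma 4.3, we can therefore fix outcomes of $U,U'$ which give regular sequences $p,p'$ on $S^{k-1}$ with
$$\|F(u,p)-F'(u,p')\|\le7\delta.$$
Take $\tilde p,A,A'$ from Lemma 4.5. By Lemma 4.2,
$$\|F(u,Az)-F'(u,A'z)\|_\gamma\le7\delta.$$

Now take any regular sequence $\tilde q$ in the original dimensions with the type of $\tilde p$. By Lemma 6.1,
$$\|F[A\tilde q]-F'[A'\tilde q]\|_\gamma\le7\delta+o(1).$$
By condition 3, replacing $q$ by $A\tilde q$ and $q'$ by $A'\tilde q$ changes the distances to $\mathcal P$ by $o(1)$. Thus the distances of $f$ and $f'$ to $\mathcal P$ differ by at most $9\delta+o(1)$, a contradiction. ∎

It remains to estimate $\mu_k(f)$. For $u=0,1,\dots,\lfloor d/2\rfloor$, we have
$$f\Big(\sqrt{n+u\sqrt{2n}}\ \omega\Big)=\sum_{l,w}u^l\big(1+u\sqrt{2/n}\big)^{w/2}f_{l,w}(\omega).$$
This differs from $f^\sharp(u,\cdot)$ by a function of norm $o(1)$, uniformly for $\|f\|_\gamma\le R$. By interpolating on these spheres within the range of $U$, and then in $u$, a constant number of non-adaptive queries gives $f^\sharp\circ U$ with expected error $o(1)$.

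The laws $\mu_k(f)$ live on a fixed finite-dimensional space and have bounded second moments. So for large $n$, a constant number of independent frames gives an empirical measure within $1/(2k)$ of $\mu_k(f)$ with probability $2/3$. The algorithm finds an $f'$ of norm at most $R$ such that $\mu_k(f')$ is within $1/(2k)$ of this measure, and outputs $\operatorname{dist}(f',\mathcal P)$. This is correct by Lemma 6.3.

For the finitely many smaller $n$, the algorithm reads all of $f$ by interpolation. This proves Theorem 1.5. ∎

## 7 Non-negativity, sums of squares and convexity

In this section, we prove Theorem 1.6. For the first two parts, we view Gaussian space as a limit of spheres.

Let $\mathcal C$ be either the non-negative polynomials or the sums of squares of degree at most $d$ on $\mathbb R^n$. Let $\mathcal S_k$ be, respectively, the non-negative members of $P_{k,d}$ or the sums of squares of members of $P_{k,\lfloor d/2\rfloor}$. The property $\mathcal S$ is hereditary. For an $n\times k$ standard Gaussian matrix $X$, let $f_X(t)=f(Xt)$ for $t\in S^{k-1}$.

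**Lemma 7.1.** There is a $k=k(d,\epsilon)$ such that $E\operatorname{dist}(f_X,\mathcal S)\ge\operatorname{dist}(f,\mathcal C)-\epsilon/2$ for all $n$ and all $f$ of degree at most $d$ with $\|f\|_\gamma\le1$.

*Proof.* For $N>n$, write points of $S^{N-1}$ as $(x/\sqrt N,y)$ with $x\in\mathbb R^n$. Let $f_N$ be the function $f(x)$ on this sphere. As $N\to\infty$, the law of $x$ converges to the Gaussian law with all moments, and $f_N\circ U\Rightarrow f_X$. By Theorem 1.2, it suffices to show that $\liminf_N\operatorname{dist}(f_N,\mathcal S)\ge\operatorname{dist}(f,\mathcal C)$.

Take a nearly closest member of $\mathcal S_N$ and average it over orthogonal transformations of $y$. This does not increase its distance to $f_N$. Since $|y|^2=1-|x|^2/N$, the result is a polynomial $g_N(x)$ of degree at most $d$ which is non-negative for $|x|^2\le N$. Its coefficients are bounded, and any limit point is non-negative on $\mathbb R^n$.

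In the case of sums of squares, expand each polynomial being squared in harmonic forms of $y$. By orthogonality,
$$g_N(x)=\sum_l(1-|x|^2/N)^l\sigma_{N,l}(x),$$
where $\sigma_{N,l}$ is a sum of squares of degree at most $d-2l$. On the unit ball we have $0\le\sigma_{N,l}\le2^lg_N$, so these polynomials also have bounded coefficients. The cone of sums of squares is closed, so any limit point of $g_N$ is a sum of squares.

In both cases, the limit points lie in $\mathcal C$, which gives the required inequality. ∎

*Proof of part 1.* The tester interpolates $f_X$ and rejects if $f_X\notin\mathcal S_k$. It never rejects a member of $\mathcal C$. If $f$ is $\epsilon$-far from $\mathcal C$, it rejects with probability at least $\epsilon/2$ by Lemma 7.1. We repeat it $O(1/\epsilon)$ times. ∎

*Proof of part 2.* By Lemma 7.1, $\operatorname{dist}(f_X,\mathcal S)\ge\epsilon/4$ with probability at least $\epsilon/4$. Also $E\|f_X\|^2\le1$. So with probability at least $\epsilon/8$, $f_X$ lies in the compact set
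$$\{g\in P_{k,d}:\ \operatorname{dist}(g,\mathcal S)\ge\epsilon/4,\ \|g\|^2\le8/\epsilon\}.$$
On this set, the measure of $\{g<0\}$ is positive and lower semicontinuous in $g$, so it is at least some $c'>0$. Since $Xt$ is a standard Gaussian vector for each unit $t$, we get $\Pr[f<0]\ge\epsilon c'/8$. ∎

*Proof of part 3.* Let $n$ be a multiple of $10$ and let $F=(2u+z_1)/3$, with $w_1=2$. We use two forms $\sqrt{n/2}\sum_ia_ix_i^2$.

1. For $q$, half of the $a_i$ are $1$ and half are $-1$.
2. For $q'$, a tenth of the $a_i$ are $-3$ and the rest are $1/3$.

In both cases the $a_i$ are bounded, with mean $0$ and mean square $1$. So $q,q'$ are regular by Theorem 2.3 and (1). Both $F[q]$ and $F[q']$ have norm $\sqrt5/3$, and their quadratic parts have matrix $\operatorname{diag}(2+a_i)/(3\sqrt{2n})$.

The degree $2$ Hermite part of a polynomial $g$ is $x^TBx-\operatorname{tr}B$, where $B=\frac12E\nabla^2g$. It has norm $\sqrt2\|B\|_F$. If $g$ is convex, then $B\succeq0$. Hence $F[q']$ is at distance at least $1/\sqrt{90}$ from every convex polynomial.

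Apply Lemma 6.2 with $\tau=1/100$. With probability at least $0.98$, the perturbation $\tau\hat K/3$ has Gaussian norm at most $1/30$, and its matrix has operator norm at most $\tau/\sqrt n$. On this event:

1. Both inputs have norm at most $1$.
2. The first input is convex, since $\tau/\sqrt n<1/(3\sqrt{2n})$.
3. The second input has distance at least $1/\sqrt{90}-1/30>1/15$ from the convex polynomials.

A tester would accept the first input with probability at least $0.65$ and the second with probability at most $0.36$. With a constant number of queries, this contradicts Lemma 6.2. ∎

Convexity is closed under all affine substitutions. Thus Corollary 1.3 does not extend from forms to general polynomials under the Gaussian distribution.

## 8 Future Work

We have shown that every hereditary property of bounded degree polynomials on the sphere is testable. We have also characterized tolerant testability for rotation-invariant properties under the Gaussian distribution. Several questions remain open.

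1. Can $k_0$ be bounded explicitly for natural properties, such as convexity of forms? Which hereditary properties can be tested with $\operatorname{poly}(1/\epsilon)$ queries?
2. Condition 1 of Theorem 1.5 asks for some positive tolerance $\delta$. Which further properties become testable when $\delta=0$?
3. How many queries are needed to test convexity of non-homogeneous polynomials, as a function of $n$ and $d$?
4. How far can the low degree assumption in Theorem 1.2 be relaxed?
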